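# The optimal size of extended formulations for strictly Δ-modular cographic cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paat, Walsh and Xu give extended formulations of size $O(n^\Delta)$ for the integer hull of an $n$-dimensional translated cone with a strictly $\Delta$-modular cographic constraint matrix. We determine how large such formulations must be. Size $O(\Delta n^2)$ always suffices. Size $\Delta n^{2-o(1)}$ is necessary in the worst case whenever $2\le\Delta\le n^{O(1)}$, whichever abelian group underlies the congruency constraint. For cyclic and elementary abelian groups, essentially the same size is needed to close even a small fraction of the integrality gap. We also show that this last statement fails for some other groups.

## 1 Introduction

Let $\mathbf A\in\mathbb Z^{m\times n}$ have rank $n$, let $\mathbf b\in\mathbb Z^m$, and set

$$\mathcal P(\mathbf A,\mathbf b):=\{\mathbf x\in\mathbb R^n:\mathbf A\mathbf x\le\mathbf b\},\qquad \mathcal P_I(\mathbf A,\mathbf b):=\operatorname{conv}(\mathcal P(\mathbf A,\mathbf b)\cap\mathbb Z^n).$$

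An **extended formulation** of a polyhedron is a linear system whose solution set projects onto it, and its **size** is its number of inequalities. The matrix $\mathbf A$ is **strictly $\Delta$-modular** if its $n\times n$ minors lie in $\{0,\pm\Delta\}$.

Small minors can make integer programs tractable, as the bimodular algorithm of Artmann et al. [4] shows. Their effect on extended formulations is more delicate. Conforti et al. [7] obtain size $O(n^2)$ for stable set polytopes of graphs without two disjoint odd cycles. Building on that work, Paat, Walsh and Xu [17] consider the following conditions:

- **(i)** $\mathbf A$ is strictly $\Delta$-modular;
- **(ii)** the rows of $\mathbf A$ represent a cographic matroid;
- **(iii)** $\mathbf b\in\operatorname{span}(\mathbf A)$, so $\mathcal P(\mathbf A,\mathbf b)$ is a translated cone.

For fixed $\Delta$, they show that (i)–(iii) yield an extended formulation of $\mathcal P_I(\mathbf A,\mathbf b)$ of size $O(n^\Delta)$. They also observe that examples of Cevallos et al. [5] and Jia et al. [12] exclude polynomial size if (ii) or (iii) is removed.

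This leaves the quantitative role of (i) open. In this note, we ask for the worst-case size as a function of both $\Delta$ and $n$. Even for fixed $\Delta$, we know of no published lower bound for this class that is superlinear in $n$.

## 2 Results

Our first result removes $\Delta$ from the exponent.

**Theorem 1.** *If $\mathbf A$ and $\mathbf b$ satisfy (i)–(iii), then $\mathcal P_I(\mathbf A,\mathbf b)$ has an extended formulation of size $O(\Delta n^2)$, with an absolute implied constant. It can be constructed in time polynomial in $\Delta$ and the input size.*

Our main results show that the entire product $\Delta n^2$ is needed. The **group** of a strictly $\Delta$-modular matrix is

$$\Gamma(\mathbf A):=(\operatorname{span}(\mathbf A)\cap\mathbb Z^m)/\mathbf A\mathbb Z^n.$$

It is isomorphic to $\mathbb Z^n/\mathbf A_B\mathbb Z^n$ for every invertible $n\times n$ submatrix $\mathbf A_B$, so it has order $\Delta$.

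**Theorem 2.** *For each $\varepsilon\in(0,1]$, the following holds for all sufficiently large $n$. Let $\Gamma$ be any abelian group of order $\Delta$, where $2\le\Delta\le n^{1/\varepsilon}$. There are $\mathbf A$ with $n$ columns and $\mathbf b$ satisfying (i)–(iii) such that $\Gamma(\mathbf A)\cong\Gamma$ and every extended formulation of $\mathcal P_I(\mathbf A,\mathbf b)$ has size at least $\Delta n^{2-\varepsilon}$.*

Thus the optimal exponent of $n$ is $2$ for every fixed $\Delta\ge2$, and no bound of the form $\Delta^{1-\varepsilon}n^{O(1)}$ holds. For simplicial cones, Gomory's shortest path model [9] has size $O(\Delta n)$. Passing to cographic cones therefore costs a further factor $n^{1-o(1)}$.

The lower bound can persist for very weak relaxations. Under (iii), every linear objective bounded below on $\mathcal P(\mathbf A,\mathbf b)$ equals $\mathbf c^\top(\mathbf b-\mathbf A\mathbf x)$ for some $\mathbf c\ge\mathbf 0$, up to a constant. In this form, its minimum over $\mathcal P(\mathbf A,\mathbf b)$ is $0$. Call a polyhedron $\mathcal R\supseteq\mathcal P_I(\mathbf A,\mathbf b)$ an **$\alpha$-approximation** if

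$$\inf_{\mathbf x\in\mathcal R}\mathbf c^\top(\mathbf b-\mathbf A\mathbf x)\ \ge\ \frac1\alpha\min_{\mathbf x\in\mathcal P_I(\mathbf A,\mathbf b)}\mathbf c^\top(\mathbf b-\mathbf A\mathbf x)\qquad\text{for all }\mathbf c\ge\mathbf 0.$$

That is, $\mathcal R$ always closes at least a $1/\alpha$ fraction of the integrality gap.

**Theorem 3.** *For each $\varepsilon\in(0,1]$ there is $\delta>0$ with the following property. If the group in Theorem 2 is cyclic or elementary abelian and $n$ is sufficiently large, then $\mathbf A$ and $\mathbf b$ can be chosen so that every extended formulation of an $n^\delta$-approximation has size at least $\Delta n^{2-\varepsilon}$.*

Section 8 shows that Theorem 3 needs a condition on the group. For this reason, Theorems 2 and 3 use the same cones but different valid inequalities.

Polynomial lower bounds are known for other polytopes. Kwan et al. [13] construct polytopes of dimension $N^{o(1)}$ with at most $N$ vertices that need size $N^{1-o(1)}$. Pelleriti and Pokutta [18] prove a near-cubic bound for the spanning tree polytope of a complete graph, which is roughly the $3/2$ power of its dimension. Our bound is nearly the square of the dimension already for $\Delta=2$.

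We use several existing ideas. Theorem 1 joins the covering graphs of [7, 17] to Gomory's model. Our hard digraph is a group-labelled version of the construction that Lincoln et al. [14] use to reduce cliques to cycles. Both lower bounds use hyperplane separation, as in Rothvoss [19]. The inequalities for Theorem 2 are inspired by unique disjointness [8]. The proof of Theorem 3 uses a signed test function in the spirit of Chan et al. [6], the maximal-set decomposition of Göös et al. [10], and the Halász–Montgomery large values argument [15].

We do not determine the $n^{o(1)}$ factor, and we do not treat superpolynomial $\Delta$ or semidefinite formulations.

## 3 Preliminaries and notation

We write $[d]:=\{1,\dots,d\}$ and $\mathbb T:=\mathbb R/\mathbb Z$. For $u\in\mathbb T$, let $\|u\|$ be its distance to $0$, and let $\zeta(u):=\exp(2\pi\sqrt{-1}\,u)$. For tuples, $\|\cdot\|$ is the maximum over all coordinates. For a tuple $z$, we write $z_J:=(z_l)_{l\in J}$ and $z(J):=\sum_{l\in J}z_l$. Probabilities on finite sets are uniform.

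A **character** of a finite abelian group is a homomorphism into $\mathbb T$. If $g\ne0$ and $\chi$ is a random character, then $\chi(g)$ is uniform on a nontrivial finite subgroup of $\mathbb T$. Hence $\mathbb E\,\zeta(\chi(g))=0$, some $\chi$ has $\|\chi(g)\|\ge1/3$, and at least a third of all $\chi$ have $\|\chi(g)\|\ge1/4$.

We use Hoeffding's inequality [11] in the following form. The average of $j$ independent complex variables of mean zero and modulus at most $1$ exceeds $\sigma$ in modulus with probability at most $4\exp(-j\sigma^2/4)$. The same bound holds for sampling without replacement.

Let $H=(V,E)$ be a digraph with node-arc incidence matrix $\mathbf D$. Given a finite abelian group $\Gamma$, labels $w:E\to\Gamma$, and $f\in\Gamma$, write $w(\mathbf y):=\sum_e y_ew(e)$ and

$$\mathcal S(H,w,f):=\operatorname{conv}\{\mathbf y\in\mathbb Z_+^E:\mathbf D\mathbf y=\mathbf 0,\ w(\mathbf y)=f\}.$$

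## 4 Lemmas for Theorems 1–3

The first two lemmas translate between cones and circulations.

**Lemma 1** (Paat, Walsh and Xu [17, proof of Theorem 1]). *Suppose (i)–(iii) hold and the vertex of $\mathcal P(\mathbf A,\mathbf b)$ is not integral. One can find in polynomial time a digraph $H$ with $m$ arcs and $m-n+1$ nodes, labels $w$ in $\Gamma(\mathbf A)$, and $f\in\Gamma(\mathbf A)$ such that $\mathbf x\mapsto\mathbf b-\mathbf A\mathbf x$ maps $\mathcal P_I(\mathbf A,\mathbf b)$ bijectively onto $\mathcal S(H,w,f)$.*

**Lemma 2.** *Let $H$ be connected with $|E|-|V|+1=n$, and suppose $w$ maps the lattice of integer circulations onto $\Gamma$. For each $f\in\Gamma$, there are $\mathbf A$ with $n$ columns and $\mathbf b$ satisfying (i)–(iii) such that $\Gamma(\mathbf A)\cong\Gamma$ and $\mathbf x\mapsto\mathbf b-\mathbf A\mathbf x$ maps $\mathcal P_I(\mathbf A,\mathbf b)$ bijectively onto $\mathcal S(H,w,f)$.*

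*Proof.* Let the columns of $\mathbf C$ be the signed fundamental cycles of a spanning tree. This matrix is totally unimodular, its columns are a basis of the circulation lattice, and its rows represent the cographic matroid of $H$; see [16]. Let the columns of $\mathbf B$ be a basis of $\{\mathbf t\in\mathbb Z^n:w(\mathbf C\mathbf t)=0\}$, so $|\det\mathbf B|=|\Gamma|$. Set $\mathbf A:=\mathbf C\mathbf B$, and let $\mathbf b$ be an integer circulation with label $f$. Then (i)–(iii) hold, $\Gamma(\mathbf A)\cong\Gamma$, and $\mathbf b-\mathbf A\mathbb Z^n$ is the set of integer circulations with label $f$. ∎

Next, we state the hyperplane separation bound in the form we need. A **rectangle** in $\mathcal Z\times\Theta$ is a product $X\times Y$ of subsets.

**Lemma 3.** *Let $\mathcal R$ have an extended formulation of size $r$. Take finite families of points $(\mathbf y_z)_{z\in\mathcal Z}$ in $\mathcal R$ and affine functions $(\ell_\theta)_{\theta\in\Theta}$ that are nonnegative on $\mathcal R$. Suppose $S(z,\theta):=\ell_\theta(\mathbf y_z)\le C$. Let $\tau,\rho\ge0$ and $W:\mathcal Z\times\Theta\to\mathbb R$ satisfy*

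$$\mathbb E[W\mathbf 1_R]\ge-\tau\Pr[R]-\rho$$

*for every rectangle $R$ on which $S$ is positive. Then $\mathbb E[WS]\ge-C(\tau+(r+1)\rho)$.*

*Proof.* By Farkas' lemma, each $\ell_\theta$ is a nonnegative combination of the $r$ slacks and the constant $1$ on the extension [20]. Hence $S$ is a sum of $r+1$ products $a(z)b(\theta)$ of nonnegative functions. Scale a nonzero product so that $\max a=1$, which gives $b\le C$. Then $ab/C$ is the average, over $(s,s')\in[0,1]^2$, of the indicators of $\{a>s\}\times\{b>Cs'\}$. As $S$ is positive on these rectangles, $\mathbb E[Wab]\ge-\tau\mathbb E[ab]-C\rho$. Now sum over the products. ∎

We turn to the hard instance. Let $\varepsilon$, $n$ and $\Gamma$ be as in Theorem 2. In the lower bounds, $n$ is always sufficiently large in terms of $\varepsilon$, and implied constants depend only on $\varepsilon$. Set

$$K:=\lceil40/\varepsilon^2\rceil,\qquad k:=5K^2,\qquad L:=2k+1,\qquad\lambda:=n^{-\varepsilon/20},$$

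$$q:=\min\{\Delta,\lceil\lambda^{-3}\rceil\},\qquad d:=\big\lfloor(n/(Lq))^{1/(k+1)}\big\rfloor.$$

We have $d^L=d^{2(k+1)}/d=\Omega(n^{2-1/(k+1)}/q^2)$. Consequently,

$$n^{2-\varepsilon/2}\le d^L\le n^2\qquad\text{and}\qquad\lambda^K\le\frac1{2\Delta}.\tag{1}$$

Choose $U\subseteq\Gamma$ with $|U|=q$ such that

$$|\mathbb E_{g\in U}\,\zeta(\chi(g))|\le\lambda\qquad\text{for all characters }\chi\ne0.\tag{2}$$

If $q=\Delta$, take $U=\Gamma$. Otherwise, a random $q$-subset works by Hoeffding's inequality and a union bound, as in [1].

The digraph $H$ has node set $V=[L]\times[d]^k$, where layer indices in $[L]$ are read modulo $L$. For each $l\in[L]$, $(x_0,\dots,x_k)\in[d]^{k+1}$ and $g\in U$, layer $l$ has an arc

$$(l;x_0,\dots,x_{k-1})\longrightarrow(l+1;x_1,\dots,x_k)\qquad\text{with label }g.$$

This digraph is strongly connected and has $Ld^{k+1}q\le n$ arcs. Add loops with label $0$ until $|E|-|V|+1=n$. Fix any $f\ne0$ in $\Gamma$.

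The directed cycles with one arc in each layer and label $f$ correspond to

$$\mathcal Z:=[d]^L\times\mathcal G,\qquad\text{where }\mathcal G:=\{g\in U^L:g([L])=f\}.$$

The cycle $(x,g)$ visits the nodes $v_l=(l;x_l,\dots,x_{l+k-1})$, and its arc from $v_l$ to $v_{l+1}$ has label $g_l$.

**Lemma 4.** *A sum of $j\ge K$ independent random elements of $U$ takes each value in $\Gamma$ with probability between $1/(2\Delta)$ and $3/(2\Delta)$. Moreover, let $I,J\subseteq[L]$ be disjoint with $|I|+|J|\le L-K$. For random $g\in\mathcal G$, conditioned on $g_I$, each value of $g_J$ has probability at most $3q^{-|J|}$.*

*Proof.* By Fourier inversion and (2), each probability in the first statement is within $\lambda^j\le1/(2\Delta)$ of $1/\Delta$. The conditional probability in the second statement is $q^{-|J|}$ times a ratio of two such probabilities. ∎

In particular, $q^K\ge\Delta$, and every element of $\Gamma$ is the label of a cycle. Lemma 2 therefore provides $\mathbf A$ and $\mathbf b$. We prove both lower bounds for this pair, working with $\mathcal S:=\mathcal S(H,w,f)$.

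## 5 A proof of Theorem 1

Delete zero rows and repeated rows of $\mathbf A$. By (iii), this does not change the cone. By (i), parallel rows agree up to sign. A simple cographic matroid of rank $n$ has at most $3n$ elements [16], so now $m\le6n$. If the vertex of the cone is integral, then the cone is its own integer hull. Otherwise, apply Lemma 1. In this section, $H=(V,E)$, $w$ and $f$ denote its output, and $\Gamma:=\Gamma(\mathbf A)$.

Build a digraph $H'$ on the node set $\Gamma\cup(V\times V\times\Gamma)$. For each root $r\in V$ and each $g\in\Gamma$, include

- the arcs $g\to(r,r,g)$ and $(r,r,g)\to g$, and
- a copy $(r,v,g)\to(r,v',g+w(e))$ of each arc $e=(v,v')$ of $H$.

Let $\mathcal F$ be the polyhedron of nonnegative unit flows from $0$ to $f$ in $H'$. It is described by $\Delta|V|(|E|+2)=O(\Delta n^2)$ inequalities, and it is the convex hull of its integer points. Project a flow to $\mathbf y\in\mathbb R^E$ by adding its values on the copies of each arc.

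Consider an integer flow and a root $r$. For $v\ne r$, sum the conservation equations at $(r,v,g)$ over $g$. This shows that the part of $\mathbf y$ coming from $r$ is balanced at every $v\ne r$, and hence also at $r$. So $\mathbf y$ is a circulation. A copy of $e$ changes the group coordinate by $w(e)$, and the other arcs preserve it. Hence $w(\mathbf y)=f$.

Conversely, decompose a nonnegative integer circulation with label $f$ into directed cycles, and choose a root on each. Starting from $0$, traverse the cycles one after another in the copies for their roots. This is a walk from $0$ to $f$ in $H'$ that projects to the circulation. Thus $\mathcal F$ projects onto $\mathcal S(H,w,f)$. ∎

## 6 A proof of Theorem 2

We return to the instance of Section 4. As $f\ne0$, the inequality $\sum_e y_e\ge L$ is valid for $\mathcal S$. It defines the face whose vertices are the cycles in $\mathcal Z$. It suffices to bound the size $r$ of an extended formulation of this face.

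Let $G:=\Gamma\times\mathbb Z_2^V$. To an arc $e=(v,v')$ in layer $l$, assign the vector $(w(e),\mathbf e_v+\mathbf e_{v'})\in G$, with $f$ subtracted from the first component when $l=1$. For $z\in\mathcal Z$, let $z_l$ be the vector of its arc in layer $l$. Then $z([L])=0$.

We first define random valid inequalities that have slack $1$ on a constant fraction of the cycles. We then show that every large set of cycles contains a structured subset, on which such an inequality is very likely either to be tight somewhere or to give few of these slacks.

### 6.1 The inequalities

Set $s:=2^L$ and $\eta:=1/(20L)$. A **pattern** is a tuple $h=(h_1,\dots,h_L)$ with $h_l\in(\eta\mathbb Z/\mathbb Z)^s$ whose support $M_h:=\{l:h_l\ne0\}$ satisfies

$$|M_h|>k\qquad\text{and}\qquad\|h(J)\|\ge1/4\ \text{ for all }\varnothing\ne J\subsetneq M_h.$$

The set $\mathcal H$ of patterns is finite and depends only on $L$. Let $t$ be a positive integer, fixed below. Let $\Theta$ consist of all families $\theta=(\theta_{h,j})_{h\in\mathcal H,\,j\in[2t]}$ of homomorphisms $\theta_{h,j}:G\to\mathbb T^s$.

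Fix $\theta\in\Theta$. An arc in layer $l$ with vector $\xi$ is **quiet** at $(h,j)$ if $\|\theta_{h,j}(\xi)\|\le\eta$. We divide the arcs into three types.

- An arc is **idle** if it is quiet at every $(h,j)$. Its coefficient is $0$.
- A non-idle arc is **$h$-active** if $l\in M_h$, it is quiet at every $(h',j)$ with $h'\ne h$, and $\|\theta_{h,j}(\xi)-h_l\|\le3\eta$ for the first $j$ such that it is not quiet at $(h,j)$. Its coefficient is $-1/|M_h|$.
- Every other arc is **illegal**. Its coefficient is $1$.

An arc is active for at most one pattern. Let $S(z,\theta)$ be $1$ plus the sum of the coefficients along $z$. This is an affine function of the incidence vector of $z$. Call a cycle idle if all its arcs are idle. Such a cycle has $S(z,\theta)=1$.

**Claim 1.** *For all $z$ and $\theta$, we have $0\le S(z,\theta)\le L+1$.*

*Proof of Claim.* The upper bound is clear. If $z$ has an illegal arc, then $S(z,\theta)\ge2-2k/(k+1)>0$. So suppose it has none, and that it has an $h$-active arc.

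Let $j$ be the least index such that some arc of $z$ is not quiet at $(h,j)$. Let $J$ be the set of layers in which this happens. The arcs in these layers are $h$-active, so $J\subseteq M_h$. From $\sum_l\theta_{h,j}(z_l)=0$ we get $\|h(J)\|\le3L\eta<1/4$. Hence $J=M_h$, and the $h$-active arcs contribute exactly $-1$. Any two supports intersect, so no arc of $z$ is active for another pattern. Thus $S(z,\theta)=0$. ◇

Fix $z$, and split $\mathbb T^L$ into $\eta^{-L}$ boxes of side $\eta$. Some box contains $(\chi(z_l))_l$ for at least an $\eta^L$ fraction of the characters $\chi$ of $G$. Subtracting one of these characters from the others shows that $\Pr_\chi[\max_l\|\chi(z_l)\|\le\eta]\ge\eta^L$. A random $\theta$ consists of $2ts|\mathcal H|$ independent characters. Therefore

$$\Pr_\theta[z\text{ is idle}]\ge\beta^t,\qquad\text{where }\beta:=\eta^{2sL|\mathcal H|}.\tag{3}$$

Set $\gamma:=\beta/(2L+2)$. By the Weierstrass theorem, there is a trigonometric polynomial $\varphi\ge0$ on $\mathbb T^{sL}$ with

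$$\varphi(u)\ge1\ \text{ if }\|u\|\le\eta,\qquad\varphi(u)\le\gamma/2\ \text{ if }\|u\|>2\eta.$$

Let the integer $P\ge1$ bound the absolute values of the entries of its frequencies. A **form** is a map $z\mapsto a\cdot z:=\sum_l a_lz_l$ with $a\in\{-P,\dots,P\}^L$. There are at most $F:=(2P+1)^L$ forms. None of $\gamma$, $\varphi$, $P$ and $F$ depends on $t$. We may therefore set

$$p:=n^{\varepsilon/(4FL)},\qquad t:=\lceil4FL(2+1/\varepsilon)/\varepsilon\rceil.$$

Then $t$ depends only on $\varepsilon$, and $p^t\ge\Delta n^2$.

### 6.2 Pieces

A nonempty set $B\subseteq\mathcal Z$ is a **piece** if there is $M\subseteq[L]$ with $|M|>k$ such that

- **(a)** $z_l$ is constant on $B$ for each $l\notin M$;
- **(b)** $z(J)$ is not constant on $B$ for any $\varnothing\ne J\subsetneq M$;
- **(c)** each form is constant on $B$ or takes each value on at most $|B|/p$ members of $B$.

**Claim 2.** *Every $X\subseteq\mathcal Z$ with $\Pr[X]>\rho_0:=2\cdot3^Lp^{FL}/(\Delta d^L)$ contains a piece.*

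*Proof of Claim.* For $I\subseteq[L]$, an **$I$-fiber** is the set of all cycles in $\mathcal Z$ that agree with a given one in the layers of $I$. It fixes $g_I$ and the variables $x_j$ with $j\in\overline I:=\{l+i:l\in I,\ 0\le i\le k\}$. The other $x_j$ remain uniform, and independent of each other and of $g$.

We maintain a set $I$ and a subset $B\subseteq X$ of an $I$-fiber, and we track the density of $B$ in that fiber. Start with $I=\varnothing$ and $B=X$. While $|I|\le k$, perform the following round.

If a form violates (c), restrict $B$ to its most frequent value. That form is then constant. After at most $F$ such steps, (c) holds, and the density has dropped by a factor of at most $p^F$.

Let $M:=[L]\setminus I$. If (b) holds, then $B$ is a piece. Otherwise, some $z(J)$ with $\varnothing\ne J\subsetneq M$ is constant on $B$. So is $z(M\setminus J)$, and we may assume $|J|\le|M|/2$. Then $|J|\le k$ and $|M\setminus J|\ge K$.

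The value $z(J)$ reveals $g(J)$ and the two end nodes of each maximal cyclic interval of $J$. Such an interval has at most $k$ arcs, so its end nodes contain every variable occurring on its arcs. Thus $z(J)$ reveals $x_j$ for all $j\in\overline J$. By Lemma 4, a given value of $z(J)$ has probability at most

$$3\,\omega_J\,d^{-|\overline J\setminus\overline I|}\tag{4}$$

in the fiber, where $\omega_J:=1/q$ if $|J|<K$ and $\omega_J:=2/\Delta$ otherwise. The cycles of the fiber with this value form a union of $(I\cup J)$-fibers. Restrict $B$ to the one in which it is densest, and replace $I$ by $I\cup J$. This multiplies the density by at least the reciprocal of (4).

Suppose we reach $|I|>k$ without finding a piece. There were at most $L$ rounds. Now $I$ meets every $k+1$ consecutive layers, so $\overline I=[L]$, and the powers of $d$ in (4) multiply to $d^{-L}$. Either some round had $|J|\ge K$, or there were at least $K$ rounds. As $q^K\ge\Delta$ and each $\omega_J\le1$, the numbers $\omega_J$ multiply to at most $2/\Delta$ in both cases. The final density therefore exceeds $\rho_0\,p^{-FL}\Delta d^L/(2\cdot3^L)=1$, a contradiction. ◇

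**Claim 3.** *Let $B$ be a piece. The probability over $\theta$ that $S(\cdot,\theta)$ is positive on $B$ and more than $\gamma^t|B|$ cycles of $B$ are idle is $O(p^{-t})$.*

*Proof of Claim.* We first attach a pattern to $B$. Index the coordinates of $\mathbb T^s$ by subsets of $[L]$. For each $\varnothing\ne J\subsetneq M$, use (b) to choose $z,z'\in B$ and a character $\chi$ with $\|\chi(z(J)-z'(J))\|\ge1/3$. For each $l$, let coordinate $J$ of $h^*_l$ be $\chi(z_l-z'_l)$. Set all remaining coordinates to $0$. Then $h_l^*=0$ for $l\notin M$, and

$$\textstyle\sum_l a_lh^*_l=0\qquad\text{whenever }a\cdot z\text{ is constant on }B.\tag{5}$$

Round each coordinate of $h^*$ to a nearest multiple of $\eta$. Since $1/3-L\eta>1/4$, the result is a pattern $h$ with $M_h=M$.

Expose all $\theta_{h',j}$ with $h'\ne h$, and let $B_0$ consist of the cycles of $B$ whose arcs are quiet at all these indices. Then expose $\theta_{h,1},\dots,\theta_{h,2t}$ in order. Write $u_j(z):=(\theta_{h,j}(z_l))_{l\in[L]}$ and $B_j:=\{z\in B_{j-1}:\|u_j(z)\|\le\eta\}$. Thus $B_{2t}$ is the set of idle cycles in $B$. Call $j$ **bad** if

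$$|B_{j-1}|>\gamma^t|B|,\qquad|B_j|\ge\gamma|B_{j-1}|,\qquad\|u_j(z)-h^*\|>2\eta\ \text{ for all }z\in B_{j-1}.$$

Suppose the event in the claim occurs. Then every $j$ satisfies the first condition, and at least $t$ indices satisfy the second. Every $j$ also satisfies the third. Indeed, suppose $z\in B_{j-1}$ has $\|u_j(z)-h^*\|\le2\eta$. Its arcs in the layers of $M$ are $h$-active, because $\|h_l\|-3\eta>\eta$ there. Its other arcs are idle, because by (a) they also belong to an idle cycle. Hence $S(z,\theta)=0$, a contradiction. So at least $t$ indices are bad.

It remains to show that $j$ is bad with probability $O(1/p)$, conditioned on everything exposed before it. We may assume $|B_{j-1}|>\gamma^t|B|$. If $j$ is bad, then

$$T:=\mathbb E_{z\in B_{j-1}}\big[\varphi(u_j(z))-\varphi(u_j(z)-h^*)\big]\ge\gamma/2.$$

Write $\theta_{h,j}=(\chi_1,\dots,\chi_s)$ and expand $\varphi$. This expresses $T$ as a combination of $O(1)$ terms

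$$\mathbb E_{z\in B_{j-1}}\ \zeta\Big(\sum_{i=1}^s\chi_i(a^i\cdot z)\Big)\tag{6}$$

with coefficients of modulus $O(1)$, where each $a^i\cdot z$ is a form. If all $s$ forms are constant on $B$, then the coefficient vanishes by (5). For any other term, the mean squared modulus of (6) over $\theta_{h,j}$ is the probability that two independent members of $B_{j-1}$ agree on all $s$ forms. By (c), this is at most $1/(\gamma^tp)$.

Thus $\mathbb E[T^2]=O(1/p)$, and Markov's inequality gives the conditional bound. A union bound over the $t$-subsets of $[2t]$ finishes the proof. ◇

### 6.3 Completing the proof

Let $W(z,\theta):=-1$ if $z$ is idle for $\theta$, and $W(z,\theta):=0$ otherwise. Let $S$ be positive on $X\times Y$. By Claim 2, $X$ splits into pieces and a remainder of probability at most $\rho_0$. Applying Claim 3 to each piece gives

$$\mathbb E[W\mathbf 1_{X\times Y}]\ge-\gamma^t\Pr[X\times Y]-\rho,\qquad\text{where }\rho=\rho_0+O(p^{-t}).$$

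By (1), $\rho=O(1/(\Delta n^{2-3\varepsilon/4}))$. By (3) and Lemma 3,

$$\beta^t\le-\mathbb E[WS]\le(L+1)\big(\gamma^t+(r+1)\rho\big)\le\beta^t/2+(L+1)(r+1)\rho.$$

Hence $r+1=\Omega(\Delta n^{2-3\varepsilon/4})$, and $r\ge\Delta n^{2-\varepsilon}$ for large $n$. ∎

## 7 A proof of Theorem 3

We keep the instance of Section 4 and discard the notation of Section 6. Let $N$ be the exponent of $\Gamma$, and let $\mathbb T_N$ be the subgroup of $\mathbb T$ of order $N$. Set

$$P:=\lfloor n^{\varepsilon/(16L^2)}\rfloor,\quad P':=\min\{P,N\},\quad\sigma:=P^{-L-1},\quad p:=\sigma^{-3},\quad\alpha:=\frac{\sqrt P}{8L}.$$

For large $n$, we have $\sqrt\lambda\le\sigma^2/2$ and $\alpha\ge n^\delta$, where $\delta:=\varepsilon/(33L^2)$. It therefore suffices to consider an $\alpha$-approximation $\mathcal R$, viewed in the space of slacks, with an extended formulation of size $r$.

We use the assumption on $\Gamma$ only through the following fact:

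$$\text{if }0<|a|<P',\text{ then at most }P\text{ characters }\chi\text{ of }\Gamma\text{ satisfy }a\chi=0.\tag{7}$$

Indeed, there are $\gcd(a,\Delta)$ such characters if $\Gamma$ is cyclic, and only one if it is elementary abelian.

### 7.1 The inequalities and the test function

Let $\Xi$ be the set of characters with $\|\chi(f)\|\ge1/4$, so $|\Xi|\ge\Delta/3$. Set $\Theta:=\Xi\times\mathbb T_N^V$. For $\theta=(\chi,\psi)\in\Theta$ and an arc $e=(v,v')$, define

$$u_e:=\chi(w(e))+\psi(v)-\psi(v').$$

Every integer circulation with label $f$ satisfies $\sum_e y_eu_e=\chi(f)$. Hence $\sum_e\|u_e\|y_e\ge1/4$ on $\mathcal S$, and $\sum_e\|u_e\|y_e\ge1/(4\alpha)$ on $\mathcal R$. Write $u=(u_1,\dots,u_L)$ for the values along a cycle $z\in\mathcal Z$. The slack of $z$ in the latter inequality is

$$S(z,\theta):=\sum_{l=1}^L\|u_l\|-\frac{2L}{\sqrt P}\le L.$$

Consider the Fejér kernel on $\mathbb T_N$,

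$$\kappa(\xi):=\frac1{P'}\Big|\sum_{j=0}^{P'-1}\zeta(j\xi)\Big|^2=\sum_{|a|<P'}\Big(1-\frac{|a|}{P'}\Big)\zeta(a\xi).$$

It is nonnegative with mean $1$, and $\mathbb E[\kappa(\xi)\|\xi\|]\le P^{-1/2}$. To see the last bound, note that $\kappa$ vanishes outside $0$ if $P'=N$. Otherwise $\mathbb E[\kappa(\xi)(1-\cos2\pi\xi)]\le1/P$, and we apply $\|\xi\|^2\le1-\cos2\pi\xi$ and the Cauchy–Schwarz inequality.

Define

$$W(z,\theta):=\sum_{J\subseteq[L],\,|J|\le k}\ \prod_{l\in J}(\kappa(u_l)-1).$$

For fixed $z$ and $\chi$, any $L-1$ of the values $u_l$ are independent and uniform on $\mathbb T_N$. Thus only $J=\varnothing$ contributes to $\mathbb E[W]$, and only $J\subseteq\{l\}$ contributes to $\mathbb E[W\|u_l\|]$. It follows that $\mathbb E[W]=1$ and $\mathbb E[W\|u_l\|]\le P^{-1/2}$, so

$$\mathbb E[WS]\le-L/\sqrt P.\tag{8}$$

A **frequency** is a vector $a\in\mathbb Z^L$ with all $|a_l|<P'$ and at most $k$ nonzero entries. We can write $W=\sum_a c_a\zeta(a\cdot u)$ over the frequencies, with $\sum_a|c_a|\le P^L$. If $|I|\le k$, then the terms with $\operatorname{supp}(a)\subseteq I$ sum to $\prod_{l\in I}\kappa(u_l)\ge0$.

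Say that a nonempty $B\subseteq\mathcal Z$ has **defect at most $\beta$** if there is $I\subseteq[L]$ with $|I|\le k$ such that

$$\Pr_\theta\big[\,|\mathbb E_{z\in B}\,\zeta(a\cdot u)|>\sigma\,\big]\le\beta\qquad\text{for all frequencies }a\text{ with }\operatorname{supp}(a)\not\subseteq I.$$

Every set has defect at most $1$. If $B$ has defect at most $\beta$, then every $Y\subseteq\Theta$ satisfies

$$\mathbb E[W\mathbf 1_{B\times Y}]\ge-P^L\Pr[B]\,(\sigma\Pr[Y]+\beta).\tag{9}$$

### 7.2 A partition with small defect

**Claim 4.** *Every $X\subseteq\mathcal Z$ has a partition into sets $B_i$, of defect at most $\beta_i$, such that $\sum_i\Pr[B_i]\,\beta_i\le2p^{L+1}/(\Delta d^L)$.*

*Proof of Claim.* We proceed in two stages. The first uses the randomness of $\psi$, and the second uses that of $\chi$.

*Stage 1.* While some variable $x_j$ takes at least $p$ values on the remaining cycles, remove a set $B$ of $p$ cycles with distinct values of $x_j$. Let $I:=[L]\setminus\{j-k,\dots,j\}$, so $|I|=k$.

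A frequency $a$ that is not supported in $I$ has both zero and nonzero entries among $a_{j-k},\dots,a_j$. So there is $l\in\{j-k+1,\dots,j\}$ such that exactly one of $a_{l-1}$ and $a_l$ is zero. The coefficient of $\psi(v_l)$ in $a\cdot u$ is $a_l-a_{l-1}$, which is nonzero modulo $N$. The node $v_l$ contains $x_j$, so it is different for each cycle of $B$.

Condition on $\chi$ and on the values of $\psi$ in all other layers. The $p$ numbers $\zeta(a\cdot u)$ are then independent with mean zero. By Hoeffding's inequality, $B$ has defect at most $4\exp(-1/(4\sigma))\le1/(\Delta d^L)$. This stage contributes at most $1/(\Delta d^L)$ to the sum.

*Stage 2.* At most $p^L$ vectors $x$ occur among the remaining cycles. Fix one, and view its remaining cycles as a set $X'\subseteq\mathcal G$. While $\nu:=|X'|/|\mathcal G|\ge1/\Delta$, do the following.

Choose an inclusion-maximal $I\subseteq[L]$ such that some value of $g_I$ occurs on at least a $(q\sqrt\lambda)^{-|I|}$ fraction of $X'$. The empty set qualifies, so $I$ exists. Let $B$ consist of the members of $X'$ with that value. We bound its defect and then remove it from $X'$.

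By Lemma 4, $|X'|\ge q^L/(2\Delta^2)$. Also $|B|\le q^{L-|I|}$. Hence $\lambda^{-|I|/2}\le2\Delta^2$, and (1) gives $|I|\le4K\le k$.

Let $a$ be a frequency with $J:=\operatorname{supp}(a)\setminus I\ne\varnothing$. For random $g\in B$, each value of $g_J$ has probability at most $Dq^{-|J|}$, where

$$D:=\min\{\lambda^{-|J|/2},\ 3/\nu\}.$$

The first bound follows from the maximality of $I$. For the second, note that $|I|+|J|\le4K+k\le L-K$. By Lemma 4, each value of $g_{I\cup J}$ occurs on at most a $3q^{-|I|-|J|}/\nu$ fraction of $X'$, whereas $|B|\ge q^{-|I|}|X'|$.

Both $x$ and $g_I$ are constant on $B$. Therefore $|\mathbb E_B\,\zeta(a\cdot u)|=|\mathbb E_B\,\phi_\chi|$, where $\phi_\chi(g):=\prod_{l\in J}\zeta(a_l\chi(g_l))$. Let $\Xi_0$ be the set of $\chi\in\Xi$ for which this modulus exceeds $\sigma$. For suitable complex numbers $\omega_\chi$ of modulus $1$,

$$\sigma^2|\Xi_0|^2\le\mathbb E_B\Big|\sum_{\chi\in\Xi_0}\omega_\chi\phi_\chi\Big|^2\le D\sum_{\chi,\chi'\in\Xi_0}\ \prod_{l\in J}\big|\mathbb E_{g\in U}\,\zeta\big(a_l(\chi-\chi')(g)\big)\big|.$$

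By (7), for each $\chi$ at most $LP$ characters $\chi'$ have $a_l(\chi-\chi')=0$ for some $l\in J$. By (2), every other product is at most $\lambda^{|J|}$. Thus

$$\sigma^2|\Xi_0|^2\le DLP\,|\Xi_0|+D\lambda^{|J|}|\Xi_0|^2.$$

Since $D\lambda^{|J|}\le\sqrt\lambda\le\sigma^2/2$, we obtain $|\Xi_0|\le6LP/(\nu\sigma^2)$. So $B$ has defect at most $18LP/(\nu\sigma^2\Delta)$.

Let $\nu_1>\nu_2>\cdots$ be the successive values of $\nu$. Every removal starts from a value of at least $1/\Delta$, so $\sum_i(\nu_i-\nu_{i+1})/\nu_i\le1+\ln\Delta$. The final remainder has density below $1/\Delta$, and we use defect $1$ for it. The fixed vector $x$ therefore contributes at most

$$\frac1{\Delta d^L}\Big(1+\frac{18LP(1+\ln\Delta)}{\sigma^2}\Big)\le\frac p{\Delta d^L}.$$

Summing over the vectors $x$ and adding Stage 1 proves the claim. ◇

By (9) and Claim 4, Lemma 3 applies with $C=L$, $\tau=1/P$ and $\rho=2P^Lp^{L+1}/(\Delta d^L)$. Together with (8), it gives $(r+1)\rho\ge P^{-1/2}-P^{-1}\ge P^{-1}$. Since $p=P^{3L+3}$, we conclude from (1) that

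$$r+1\ge\frac{\Delta d^L}{2P^{L+1+3(L+1)^2}}\ge\frac{\Delta d^L}{P^{4L^2}}\ge\Delta n^{2-3\varepsilon/4}.$$

Hence $r\ge\Delta n^{2-\varepsilon}$ for large $n$. ∎

## 8 Necessity of the assumptions

### 8.1 Necessity of a condition on the group in Theorem 3

Let $\Gamma=\mathbb Z_2^a\times\mathbb Z_3^b$, and consider any $\mathcal S=\mathcal S(H,w,f)$ over $\Gamma$ with $O(n)$ nodes and arcs. Let $\mathcal S_2$ and $\mathcal S_3$ be obtained by keeping only the first or only the second component of the congruency constraint.

If $\mathbf y_2$ and $\mathbf y_3$ are nonnegative integer circulations satisfying the respective constraints, then $3\mathbf y_2+4\mathbf y_3$ has label $f$. Hence $\mathcal S_2\cap\mathcal S_3$ is a $7$-approximation. By Section 5, it has an extended formulation of size $O((2^a+3^b)n^2)$.

When $2^a$ and $3^b$ are within a constant factor of each other, this size is $O(\sqrt\Delta\,n^2)$. Theorem 2 still applies to these groups, so their exact and approximate worst-case sizes differ by a factor of at least $\sqrt\Delta\,n^{-o(1)}$ when $\Delta\le n^{O(1)}$.

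### 8.2 Necessity of large clique minors

Paat, Walsh and Xu note that the digraphs arising in the $4$-connected case of Conforti et al. are projective-planar. Our lower bounds cannot be attained by such digraphs.

In Section 5, the copy for a root $r$ may be restricted to a subgraph $H_r$, provided that every directed cycle lies in $H_r$ for one of its nodes $r$. Suppose $H$ excludes a fixed minor. It then has a balanced separator with $O(\sqrt{|V|})$ nodes [2]. Set $H_r:=H$ for these nodes, delete them, and recurse on the components, as Aprile et al. [3] do for spanning tree polytopes. Each arc lies in $O(\sqrt{|V|})$ of the subgraphs $H_r$, so the formulation has size $O(\Delta n^{3/2})$.

Thus the cographic cones of [17] need polynomially larger formulations, in the worst case, than the projective-planar cones that motivated them.
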